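\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\langle #1\rangle}

\title{Path Integral Control with Polynomially Many\\ Samples and Basis Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many uncontrolled rollouts, and how many task independent basis functions, are needed for path integral control in high dimension. For every Lipschitz plant with $d$ inputs and every Lipschitz cost, one explicit kernel gives an $\eps$-optimal feedback policy from $d^{O(1/\eps)}$ rollouts, provided the noise is recorded and $\eps$ is at most the temperature. Neither the state dimension nor the temperature enters this bound. The same number of fixed functions of the state suffices to compose a policy for every task. For large $d$ both bounds are optimal up to the constant in the exponent. The estimator embeds the square root of the optimal path density, which avoids the loss caused by the logarithmic transform. When the noise is not recorded, we obtain $d^{\tilde O(1/\eps)}$ at fixed temperature for fully actuated plants with well conditioned log-concave state laws.
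\end{abstract}

\section{Introduction}
Path integral control turns a class of non-linear stochastic control problems into the evaluation of an expectation \cite{Kappen}. Monte Carlo evaluation is insensitive to dimension, but it gives the control at one state for one task, and needs fresh rollouts at each state visited \cite{Yoon,Patil}. Rawlik, Toussaint and Vijayakumar \cite{RTV} proposed to embed the problem in a reproducing kernel Hilbert space instead. Their aim was a model free method which returns a whole feedback policy, re-uses its samples across tasks and scales independently of the state dimension. They gave no sample size and left the choice of kernel open. They also observed that the logarithm relating the path integral to the value function magnifies estimation errors.

Here we show that this aim can be met, and at what price. Let $d$ be the number of inputs, $\lambda$ the temperature and $\eps$ the permitted excess cost. Consider all plants with $L$-Lipschitz drift and additive noise, of any state dimension, and all $1$-Lipschitz costs. Let $m^*$ be the worst case number of uncontrolled rollouts needed to learn a policy, when noise and incurred costs are recorded. Let $r^*$ be the worst case number of task independent functions needed to compose a policy for every task. We prove that for $\eps\le c\lambda$ and $d\ge\eps^{-2}$,
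\begin{equation}\label{eq:main}
 d^{\,c/\eps}\;\le\; m^*,\,r^*\;\le\; d^{\,A_L/\eps},
\end{equation}
where $c>0$ is absolute and $A_L$ depends only on $L$. The lower bounds hold for every learning algorithm and every choice of basis. The learning algorithm attaining the upper bound uses the same kernel for all plants, and one sample serves $M$ tasks at the price of a factor $\log M$.

We know of no earlier guarantee which is polynomial in the dimension for such a class and needs no simulator at run time. Bounds for kernel embeddings and kernel models \cite{Thorpe,Li,Kakade} are stated in terms of Hilbert space norms or effective dimensions, which a Lipschitz condition does not control polynomially. Sparse sampling \cite{Kearns} is independent of the state space but simulates from each visited state. Neural network constructions \cite{HJKN} assume that the coefficients already have small networks. Composition of control laws \cite{Todorov,Pan,Saxe} is exact for tasks in the span of a given library, and \eqref{eq:main} says how large a library serving all tasks must be.

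Several ingredients are classical. Expanding a non-linear system in Hermite polynomials of its filtered input goes back to Wiener \cite{Wiener}. Low degree learning in $L^2$ is studied in \cite{KOS,BK}, and our lower bound starts from a packing by random polynomials of the kind used there. Squared polynomials serve as densities in \cite{GN,LRS}. However, $L^2$ approximation does not give \eqref{eq:main}. The optimal controller spends its time on paths whose uncontrolled probability can be $e^{-c/\lambda}$, while the squared Hermite truncation error decays only as the inverse of the degree. A change of measure therefore puts $e^{c/\lambda}$ into the \emph{exponent} of $d$. Our main technical result is a dimension free approximation theorem in relative entropy which has no such loss.

\section{Path Integral Control}
Let $X\in\R^n$ be the state and $u\in\R^d$ the control. We fix the horizon $[0,1]$ and a temperature $\lambda\in(0,1]$. A \emph{plant} is a system
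\begin{equation}\label{eq:dyn}
 \dd X=f(X,t)\,\dd t+B\,(u\,\dd t+\sqrt\lambda\,\dd W),\qquad X_0=x_0,
\end{equation}
where $W$ is a standard Brownian motion, $f$ is $L$-Lipschitz in $x$, and $B$ is a constant matrix of operator norm at most one. The plant may be underactuated. A \emph{task} is a pair of costs $C_\bullet(x)$, $C(x,t)$, both $1$-Lipschitz in $x$, with objective
\[
 J(u)=\E\Big[C_\bullet(X_1)+\int_0^1\big(C(X_t,t)+\tfrac12|u_t|^2\big)\dd t\Big].
\]
Norms of vectors are Euclidean, all functions are measurable, and $f(0,\cdot)$, $C(0,\cdot)$ are bounded. We write $A$ and $c$ for positive absolute constants, which may change from line to line, and set $\Lambda=9(1+Le^L)^2$.

The state is a causal function of the \emph{total input} $Z_t=W_t+\lambda^{-1/2}\int_0^tu_s\dd s$. Without control, $Z$ has the Wiener law $\gamma$. Define
\[
 G(Z)=\frac1\lambda\Big(C_\bullet(X_1)+\int_0^1C(X_t,t)\dd t\Big),\qquad
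 w=\frac{e^{-G}}{\E_\gamma e^{-G}},\qquad Q=w\gamma .
\]
A \emph{policy} is a non-anticipating function $u_t(Z)$. This includes state feedback. We evaluate a policy at the weak solution with $\E\int|u|^2<\infty$, whose law $P^u$ is unique by Girsanov's theorem, and give it infinite cost if there is no such solution. The optimal cost is $J^*=-\lambda\log\E_\gamma e^{-G}$, the optimal policy $u^*$ generates $Q$, and
\begin{equation}\label{eq:reg}
 \Reg(u):=J(u)-J^*=\lambda\,\KL(P^u\|Q)=\tfrac12\,\E_{P^u}\!\int_0^1|u_t-u_t^*|^2\dd t ,
\end{equation}
see (F1) in Appendix~\ref{app:aux}. For $B=I$ one has the familiar formula $u^*=\lambda\nabla\Psi/\Psi$, where
\begin{equation}\label{eq:Psi}
 \Psi(x,t)=\E[R_t\mid X_t=x],\qquad R_t=\exp\Big\{-\frac1\lambda\Big(C_\bullet(X_1)+\int_t^1C(X_s,s)\dd s\Big)\Big\},
\end{equation}
and the expectation is over uncontrolled paths.

\section{Embedding of the Square Root}
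An estimate of $e^{-G}$ need not be positive, and its errors are measured on the wrong scale. We therefore embed $e^{-G/2}$ and square the result. In this section the total input is available to the learner and to the controller. This is the case when the noise is injected, as in \cite{PI2}, or measured at the actuators.

\subsection{Analytical Embedding}
Let $e_0=1$ and $e_l(t)=\sqrt2\cos\pi lt$ for $l\ge1$, and put
\[
 z_l(t)=\int_0^te_l\,\dd Z\in\R^d,\qquad z_l=z_l(1).
\]
Under $\gamma$ the coordinates $z_{l,i}$ are independent standard Gaussians. Let $H_\alpha$ be the orthonormal Hermite polynomials in these coordinates. We give the multi-index $\alpha$ the weight $\wt\alpha=\sum_{l,i}(1+l^2)\alpha_{l,i}$, so that fast components of the input count more. By Lemma~\ref{lem:sens}, the number $r_k$ of indices of weight at most $k$ satisfies
\begin{equation}\label{eq:count}
 r_k\le\big(e^4(2+d/k)\big)^k .
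\end{equation}
Our kernel, and the embedding of a task, are
\begin{equation}\label{eq:kernel}
 \mathcal K(Z,Z')=\sum_{\wt\alpha\le k}\Big(1-\frac{\wt\alpha}{k}\Big)^2H_\alpha(Z)H_\alpha(Z'),
 \qquad \rho=\E_\gamma\big[e^{-G(Z)/2}\,\mathcal K(Z,\cdot)\big].
\end{equation}
Any non-zero polynomial $q$ in the $z_l$ defines a policy by
\begin{equation}\label{eq:policy}
 \bar\Psi(y,t)=\E_\gamma\big[q(z)^2\mid z(t)=y\big],\qquad
 u^q_t=\sqrt\lambda\sum_le_l(t)\,\nabla_{y_l}\log\bar\Psi(z(t),t).
\end{equation}
The function $\bar\Psi$ is an explicit polynomial in $y$, positive for $t<1$. The policy is unchanged if $q$ is multiplied by a constant. For $q=\rho$ it only needs the linear filters $z_l(t)$ with $l\le\sqrt k$.

\begin{theorem}\label{thm:analytic}
There is an absolute constant $A$ such that, for every plant, every task and every integer $k\ge A\Lambda/\lambda$, we have $\Reg(u^\rho)\le A\Lambda/k$.
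\end{theorem}

\subsection{Finite Sample Estimates}
Given independent uncontrolled rollouts $Z^1,\dots,Z^m$, the natural estimate of $\rho$ is the weighted kernel sum $\frac1m\sum_je^{-G(Z^j)/2}\mathcal K(Z^j,\cdot)$. For logarithmic dependence on the confidence level we use a robust version of it. Split the rollouts into $\lceil8\log(2r_k/\delta)\rceil$ blocks of equal size, discarding any remainder. Form the kernel sum on each block, and take the median of each Hermite coefficient. Call the resulting polynomial $\hat\rho$.

\begin{theorem}\label{thm:sample}
There is an absolute constant $A$ with the following property. Let $k\ge A\Lambda/\lambda$, $\delta\in(0,1)$ and $m\ge A^kr_k\log(2r_k/\delta)$. Then for every plant and every task, $\Reg(u^{\hat\rho})\le A\Lambda/k$ with probability at least $1-\delta$. In particular, regret $\eps$ is reached with
\[
 m=(2+d)^{O(\Lambda/\min\{\eps,\lambda\})}\log(2/\delta)
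\]
rollouts, whatever the state dimension.
\end{theorem}

The estimator uses neither $f$ nor $B$, and sees a task only through its total cost on each rollout. The values $H_\alpha(Z^j)$ are computed once. A new task changes the $m$ weights, after which the policy is obtained in a number of operations polynomial in $m$ and $r_{2k}$. Replacing $\delta$ by $\delta/M$ covers any $M$ tasks chosen independently of the sample.

\section{Efficient Representations in State Space}
The policy \eqref{eq:policy} reads the input. We now turn to policies which read only the current state.

\subsection{Task Libraries}
A \emph{library} of size $r$ consists of functions $\phi_j(x,t)\in\R$ and $v_j(x,t)\in\R^d$, $j\le r$. They may depend on the plant but not on the task. A task selects weights $\beta(t)\in\R^r$, which give the policy
\begin{equation}\label{eq:library}
 \pi_\beta(x,t)=\frac{\sum_j\beta_j(t)\,v_j(x,t)}{\sum_j\beta_j(t)\,\phi_j(x,t)},
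\end{equation}
taken to be zero where the denominator vanishes. The choice $v_j=\lambda B^T\nabla\phi_j$ covers the kernel expansions of \cite{RTV}, their low rank versions, and the composition rule of \cite{Todorov}.

\begin{theorem}\label{thm:library}
For every plant and every $k$ as in Theorem~\ref{thm:analytic} there is a library of size $r_{2k}$ such that every task has constant weights $\beta$ with $\Reg(\pi_\beta)\le A\Lambda/k$. One may take, for $\wt\alpha\le2k$,
\[
 \phi_\alpha(x,t)=\E_\gamma[H_\alpha\mid X_t=x],\qquad
 v_\alpha(x,t)=\sqrt\lambda\sum_le_l(t)\,\E_\gamma[\nabla_{z_l}H_\alpha\mid X_t=x].
\]
\end{theorem}

\subsection{Estimation without Recorded Noise}
Theorem~\ref{thm:library} does not say how to learn the library from states alone. Under a condition on the state distribution, ordinary polynomials can take its place. In this subsection $n=d$, $B=I$, and the initial state is random. We assume that for some $K\ge1$ and every $t$, the uncontrolled law $\mu_t$ of $X_t$ has density $e^{-U_t-b_t}$, with $U_t$ twice continuously differentiable and
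\begin{equation}\label{eq:LC}
 K^{-1}I\preceq\nabla^2U_t\preceq KI,\qquad|b_t|\le K .
\end{equation}
None of $f$, $U_t$, $b_t$ is known to the learner. An example is the non-reversible plant $f=-(\frac\lambda2I+S)\nabla U$ started in its equilibrium $e^{-U}$, where $S$ is skew symmetric and $U$ is any potential with these Hessian bounds.

For each $t$, fit a polynomial $\hat\Psi(\cdot,t)$ of degree at most $k$ by least squares to the pairs $(X^j_t,R^j_t)$ from $m$ uncontrolled rollouts. Let $\hat\pi$ be the projection of $\lambda\nabla\hat\Psi/\max\{\hat\Psi,e^{-2/\lambda}\}$ onto the ball of radius $2e^L$.

\begin{theorem}\label{thm:state}
Assume \eqref{eq:LC}. There is a constant $A'$, depending only on $L$, $K$ and $\lambda$, such that for $k\ge2$, $m\ge(A'd)^{2k}$ and every task with costs in $[0,1]$,
\[
 \E\,\Reg(\hat\pi)\le A'(\log k)^2/k .
\]
\end{theorem}

Thus $d^{\tilde O(1/\eps)}$ rollouts suffice here too, and the drift is never estimated. The proof rests on a dimension free polynomial approximation theorem for strongly log-concave laws. We derive it from a monotonicity computation of the kind introduced by Klartag and Putterman \cite{KP}, which is related to Poon's parabolic frequency \cite{Poon}.

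\section{Optimality of the Exponent}
The exponent $1/\eps$ is forced even by the simplest plant, and even if that plant is known.

\begin{theorem}\label{thm:lower}
There is an absolute $c>0$ such that the following holds for $\eps\le c\lambda$ and $d\ge\eps^{-2}$. Consider the plant with $f=0$, $B=I$ and $x_0=0$.
\begin{enumerate}
\item[(a)] Any library which achieves regret at most $\eps$ on every task has size at least $d^{c/\eps}$. This remains true if its functions may depend on the whole past.
\item[(b)] Suppose a possibly randomised algorithm sees $m$ uncontrolled rollouts, with their inputs, states and incurred costs. If for every task it returns a policy of regret at most $\eps$ with probability at least $1/2$, then $m\ge d^{c/\eps}$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:sample}, \ref{thm:library} and~\ref{thm:lower} together give \eqref{eq:main}.

\section{Conclusion}
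At fixed accuracy and temperature, the sample size and the library size of path integral control are polynomial in the number of inputs and independent of the state dimension. For accuracies below the temperature the degree of this polynomial is of order $1/\eps$, and no choice of kernel improves on that.

The results assume a constant input matrix and, except in Theorem~\ref{thm:state}, a fixed start state. Two questions remain open. For $\eps$ much larger than $\lambda$ our upper bound is $d^{O(1/\lambda)}$, and we have no matching lower bound. We also do not know whether polynomially many rollouts suffice for all Lipschitz plants when the noise is unobserved and \eqref{eq:LC} fails.

\appendix
\section{Proofs and Derivations}
The standard facts (F1)--(F6) are stated in Section~\ref{app:aux}. We write $\kappa=\Lambda/\lambda\ge1$ and $\psi=\sqrt w$.

\subsection{General Results for Lipschitz Plants}

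\begin{lemma}\label{lem:sens}
The bound \eqref{eq:count} holds. Moreover, if $h(t)=\int_0^t\sum_lh_le_l$ with $h_l\in\R^d$ square summable, then
\begin{equation}\label{eq:sens}
 |G(Z+h)-G(Z)|\le\sqrt\kappa\,\|h\|_*,\qquad\|h\|_*^2=\sum_l\frac{|h_l|^2}{1+l^2}.
\end{equation}
\end{lemma}
\begin{proof}
For $0<x\le1/2$ we have $r_k\le x^{-k}\prod_{l\ge0}(1-x^{1+l^2})^{-d}\le x^{-k}e^{4dx}$. Take $x=k/(2k+d)$.

Shifting the input by $h$ changes $X_t$ by $\sqrt\lambda Bh(t)+y(t)$, where $|y(t)|\le\sqrt\lambda Le^L\|h\|_{L^2}$ by Gronwall's inequality. Hence $G$ changes by at most $\lambda^{-1/2}\big(|h(1)|+(1+2Le^L)\|h\|_{L^2}\big)$. Now
\[
 h(t)=h_0t+\sum_{l\ge1}h_l\frac{\sqrt2\sin\pi lt}{\pi l},
\]
so $|h(1)|=|h_0|\le\|h\|_*$ and $\|h\|_{L^2}\le\sqrt2\|h\|_*$. This gives \eqref{eq:sens}.
\end{proof}

We measure errors in an Orlicz norm under the optimal law. For the convex function $\Theta(x)=x^2\log(e+x)$ put
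\[
 \|y\|_\Theta=\inf\{a>0:\E_Q\Theta(|y|/a)\le1\}.
\]
We have $\Theta(ax)\le a^2\Theta(x)$ for $0\le a\le1$, and $\|y\|_{L^2(Q)}\le\|y\|_\Theta\le A\|y\|_{L^4(Q)}$.

\begin{lemma}\label{lem:square}
For a polynomial $q\ne0$, the policy $u^q$ generates the law $q^2\gamma/\E_\gamma q^2$. If $\|q/\psi-1\|_\Theta\le\eta\le1/2$, then $\Reg(u^q)\le A\lambda\eta^2$.
\end{lemma}
\begin{proof}
For $t<1$ the functions $e_l$ are linearly independent on $[t,1]$. So the finitely many relevant coordinates of $z-z(t)$ form a non-degenerate Gaussian vector, and $\bar\Psi(\cdot,t)>0$. By It\^o's formula the martingale $\bar\Psi(z(t),t)$ satisfies $\dd\bar\Psi=\lambda^{-1/2}\bar\Psi\,u^q\cdot\dd Z$. Girsanov's theorem gives the first claim, and the control has finite energy by (F1).

Put $y=q/\psi-1$ and $F=(1+y)^2$. The generated law is $FQ/\E_QF$, and $\E_QF\ge1/4$. Since $a\log a\ge a-1$,
\[
 \KL(P^{u^q}\|Q)=\frac{\E_Q[F\log F]-\E_QF\,\log\E_QF}{\E_QF}\le4\,\E_Q[F\log F-F+1].
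\]
As a function of $y$, the last integrand is continuous, of order $y^2$ at zero and of order $y^2\log|y|$ at infinity. It is therefore at most $A\Theta(|y|)$. Finally $\E_Q\Theta(|y|)\le\eta^2$, and \eqref{eq:reg} applies.
\end{proof}

\subsection{Convergence of the Embedding}
Define $\N H_\alpha=\wt\alpha H_\alpha$. Then $-\N=\sum_l(1+l^2)(\Delta_{z_l}-z_l\cdot\nabla_{z_l})$ generates an Ornstein--Uhlenbeck process which is reversible for $\gamma$. We first show that its semigroup changes $\psi$ little in \emph{relative} terms under $Q$.

\begin{lemma}\label{lem:semi}
We have $\|\N^{1/2}\psi\|_{L^2(\gamma)}^2\le\kappa/4$ and, for all $s>0$,
\[
 \big\|e^{-s\N}\psi/\psi-1\big\|_{L^4(Q)}\le A\sqrt{\kappa s}\,e^{4\kappa s}.
\]
\end{lemma}
\begin{proof}
Conditioning $G$ on finitely many coordinates and mollifying preserves \eqref{eq:sens}. These approximations converge to $G$ in $L^2(\gamma)$, with uniformly bounded exponential moments by (F3). Both claims pass to the limit by Fatou's lemma. We may thus assume that $G$ is a smooth function of finitely many coordinates, with $\Gamma(G):=\sum_l(1+l^2)|\nabla_{z_l}G|^2\le\kappa$. The first claim is then $\E_\gamma[w\,\Gamma(G)]/4\le\kappa/4$.

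Let $Y$ be the stationary process and $D=G(Y_s)-G(Y_0)$. Apply It\^o's formula to $Y$ and to its time reversal, and subtract. The drift terms cancel, which gives the Lyons--Zheng decomposition \cite{LZ} $D=(M-M')/2$. Here $M$ is the terminal value of a martingale run forward from $Y_0$, and $M'$ that of a martingale run backward from $Y_s$. Both have quadratic variation at most $2\kappa s$. Hence, for all real $b$,
\[
 \E[e^{bM}\mid Y_0]\le e^{b^2\kappa s},\qquad\E[e^{bM'}\mid Y_s]\le e^{b^2\kappa s}.
\]
Since $w(Y_s)=w(Y_0)e^{-D}$, the choice $b=\theta+1/2$ and Cauchy--Schwarz give
\begin{equation}\label{eq:mgf}
 \E\big[w(Y_0)e^{\theta D}\big]=\E\Big[\sqrt{w(Y_0)e^{bM}}\,\sqrt{w(Y_s)e^{-bM'}}\Big]\le e^{(\theta+1/2)^2\kappa s}.
\end{equation}
Put $\sigma=\sqrt{\kappa s}$. Then $|e^{-D/2}-1|^4\le D^4e^{2|D|}\le24\sigma^4e^{(2+1/\sigma)|D|}$. Also $(e^{-s\N}\psi/\psi)(Y_0)=\E[e^{-D/2}\mid Y_0]$. By Jensen's inequality and \eqref{eq:mgf} with $\theta=\pm(2+1/\sigma)$, the fourth power of the required norm is at most $48\sigma^4e^{(1+5\sigma/2)^2}\le A\sigma^4e^{13\sigma^2}$.
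\end{proof}

The semigroup has infinite rank. To pass to the kernel \eqref{eq:kernel} we use imaginary powers of the generator \cite{Stein}. Their $L^4$ bounds are exponentially large, but the Orlicz norm depends only on the logarithm of these bounds, as in Yano's extrapolation \cite{Yano}.

\begin{lemma}\label{lem:orlicz}
Let $\chi(x)=(1-x)_+^2$ and $k\ge8\kappa$. Then $\|\chi(\N/k)\psi/\psi-1\|_\Theta\le A\sqrt{\kappa/k}$.
\end{lemma}
\begin{proof}
Put $\eta=\sqrt{\kappa/k}$ and, for real $\tau$,
\[
 y_\tau=\frac{(1+\N/k)^{-1-i\tau}\psi}{\psi}-1 .
\]
For $x\ge0$ the quantity $|(1+x)^{-1-i\tau}-1|$ is at most $2$ and at most $(1+|\tau|)x$. The spectral theorem and Lemma~\ref{lem:semi} therefore give
\begin{equation}\label{eq:L2}
 \|y_\tau\|_{L^2(Q)}\le\eta\sqrt{1+|\tau|}.
\end{equation}
Euler's integral gives
\[
 y_\tau=\frac1{\Gamma(1+i\tau)}\int_0^\infty s^{i\tau}e^{-s}\Big(\frac{e^{-s\N/k}\psi}{\psi}-1\Big)\dd s ,
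\]
and $|\Gamma(1+i\tau)|^2=\pi\tau/\sinh\pi\tau\ge e^{-\pi|\tau|}$. As $4\kappa/k\le1/2$, Lemma~\ref{lem:semi} yields
\begin{equation}\label{eq:L4}
 \|y_\tau\|_{L^4(Q)}\le A\eta\,e^{\pi|\tau|/2}.
\end{equation}

Suppose a function $y$ has $\|y\|_{L^2(Q)}\le1$ and $\|y\|_{L^4(Q)}\le R$, with $R\ge1$. Where $|y|>R^4$ we have $\log(e+|y|)\le2|y|^2/R^4$. Splitting at this level gives $\E_Q\Theta(|y|)\le\log(e+R^4)+2$, and hence $\|y\|_\Theta^2\le\log(e+R^4)+2$. Applied to $y_\tau/(\eta\sqrt{1+|\tau|})$, this turns \eqref{eq:L2} and \eqref{eq:L4} into
\[
 \|y_\tau\|_\Theta\le A\eta\,(1+|\tau|).
\]

Multiply $v\mapsto e^v(2-e^v)_+^2$ by a smooth cutoff equal to one on $[0,\infty)$ and zero on $(-\infty,-1]$. The result is a compactly supported $C^1$ function whose second derivative has bounded variation. Fourier inversion at $v=\log(1+x)$ gives
\[
 \chi(x)=\int_\R b(\tau)(1+x)^{-1-i\tau}\dd\tau\quad(x\ge0),\qquad|b(\tau)|\le A(1+|\tau|)^{-3},\qquad\int b=1 .
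\]
Thus $\chi(\N/k)\psi/\psi-1=\int b(\tau)y_\tau\,\dd\tau$, and Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Up to a positive factor, $\rho=\chi(\N/k)\psi$. If $k/\kappa$ exceeds a large absolute constant, Lemmas~\ref{lem:orlicz} and~\ref{lem:square} give $\Reg(u^\rho)\le A\lambda\kappa/k=A\Lambda/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Dividing all weights by a common constant does not change the policy, so we may replace $e^{-G/2}$ by $\psi$. In this proof $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. By \eqref{eq:sens} and (F3), $\|w\|_2\le e^{\kappa}$ and $\|1/w\|_2\le e^{2\kappa}$. A polynomial of weight at most $k$ has degree at most $k$. So each variable $\psi H_\alpha$ has variance at most $\|w\|_2\|H_\alpha\|_4^2\le e^\kappa3^k$.

By Chebyshev's inequality a block mean is within two standard deviations of its expectation with probability at least $3/4$. Hoeffding's inequality for the medians and a union bound over $\alpha$ then show that, with probability at least $1-\delta$,
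\[
 \|\hat\rho-\rho\|_2^2\le A\,r_k\,e^\kappa3^k\log(2r_k/\delta)/m .
\]
Using (F3) again,
\[
 \|(\hat\rho-\rho)/\psi\|_{L^4(Q)}=\big(\E_\gamma[(\hat\rho-\rho)^4/w]\big)^{1/4}
 \le\|\hat\rho-\rho\|_8\,\|1/w\|_2^{1/4}\le7^{k/2}e^{\kappa/2}\|\hat\rho-\rho\|_2 .
\]
Since $1\le\kappa\le k$, the assumed sample size makes this at most $\sqrt{\kappa/k}$. Hence $\|\hat\rho/\psi-1\|_\Theta\le A\sqrt{\kappa/k}$, and Lemma~\ref{lem:square} applies. For the last statement take $k=\lceil A\Lambda/\min\{\eps,\lambda\}\rceil$ and use \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:library}]
The $H_\alpha$ of weight at most $k$ span the same space as the monomials of weight at most $k$. So $\rho^2=\sum_{\wt\alpha\le2k}\beta_\alpha H_\alpha$ for some constant $\beta$. Let $P$ be the law generated by $u^\rho$. Bayes' rule and \eqref{eq:policy} give
\[
 \E_P[u^\rho_t\mid X_t]=\frac{\sqrt\lambda\sum_le_l(t)\,\E_\gamma[\nabla_{z_l}(\rho^2)\mid X_t]}{\E_\gamma[\rho^2\mid X_t]}=\pi_\beta(X_t,t).
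\]
By (F4), the plant under the feedback $\pi_\beta$ has a weak solution whose state has the same law as under $P$ at each time. Its expected state cost is therefore the same, and its control energy is no larger by Jensen's inequality. Thus $\Reg(\pi_\beta)\le\Reg(u^\rho)$.
\end{proof}

\subsection{Convergence of Polynomial Regression}
In the next two lemmas $\nu\propto e^{-U}$ with $K^{-1}I\preceq\nabla^2U\preceq KI$, and $\|\cdot\|$ is the norm of $L^2(\nu)$. Hessians of test functions carry the Hilbert--Schmidt norm. Let $X\sim\nu$ and $Y=X+\sqrt s\,\xi$, with $\xi$ an independent standard Gaussian vector.

\begin{lemma}\label{lem:decay}
If $h\in L^2(\nu)$ is orthogonal to all polynomials of degree less than $k$, then
\[
 \E\big[\E[h(X)\mid Y]^2\big]\le(1+s/K)^{-k}\|h\|^2 .
\]
\end{lemma}
\begin{proof}
Polynomials are dense in $L^2(\nu)$, so we may assume that $h$ is a non-zero polynomial. Put $a=1/K$ and $\theta_t=tX+W_t$, with $W$ an independent Brownian motion. Given this process up to time $t$, the law of $X$ is proportional to $e^{\theta_t\cdot x-t|x|^2/2}\nu(\dd x)$. Let $b(\theta,t)$ and $\Sigma(\theta,t)$ be the mean and covariance of this tilted law, and $F(\theta,t)$ the mean of $h$ under it. Then $\nabla b=\Sigma\preceq(a+t)^{-1}I$ by (F5). The derivatives of $F$ are joint cumulants of polynomials under the tilted law. They therefore grow polynomially in $\theta$, locally uniformly in $t\ge0$, which justifies the calculus below.

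In its own filtration $\theta_t$ has drift $b$ and unit noise, and $F(\theta_t,t)$ is a martingale. Write $I(t)=\E F^2>0$, $D(t)=\E|\nabla F|^2$ and $S(t)=\E[\nabla F^T\Sigma\nabla F]$, all evaluated at $(\theta_t,t)$. It\^o's formula gives
\[
 I'=D,\qquad D'=\E|\nabla^2F|^2-2S .
\]
The negative log density of $\theta_t$ has Hessian $t^{-1}\mathrm{Id}-\Sigma$. So (F5) g $D^2\le I\,(\E|\nabla^2F|^2+D/t-S)$. Together with $S\le D/(a+t)$, this yields
\[
 (D/I)'\ge-\Big(\frac1t+\frac1{a+t}\Big)D/I .
\]
Hence $\Phi(t)=t(a+t)I'(t)/I(t)$ is non-decreasing.

Fix vectors $v,v'$ and consider $F(\tau v+\tau^2v',\tau^2)$, a ratio of two integrals against $\nu$. The $j$-th derivative of its numerator at $\tau=0$ pairs $h$ with a polynomial of degree at most $j$, and so vanishes for $j<k$. Taylor's formula gives $I(t)=O(t^k)$ as $t\to0$.

If $\Phi(t_0)=ak'$ for some $k'<k$, monotonicity would give $I'/I\le k'/t$ on $(0,t_0)$. Then $I(t)\ge I(t_0)(t/t_0)^{k'}$ on that interval, a contradiction. So $\Phi\ge ak$ everywhere. Integrating from $t$ to infinity and using $I\le\|h\|^2$, we obtain $I(t)\le(1+a/t)^{-k}\|h\|^2$. Take $t=1/s$.
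\end{proof}

\begin{lemma}\label{lem:poly}
Every polynomial $p$ of degree at most $k$ satisfies $\|\nabla p\|^2\le Kk\|p\|^2$. For $k\ge2$ the orthogonal projection $\Pi_k$ onto these polynomials satisfies
\[
 \|g-\Pi_kg\|\le A_K\frac{\log k}{k}\|g\|_{H^2},\qquad
 \|\nabla(g-\Pi_kg)\|\le A_K\frac{\log k}{\sqrt k}\|g\|_{H^2},
\]
where $\|g\|_{H^2}=\|g\|+\|\nabla g\|+\|\nabla^2g\|$ and $A_K$ depends only on $K$. With other constants depending only on $K$, all three bounds hold for the laws $\mu_t$ of \eqref{eq:LC}.
\end{lemma}
\begin{proof}
By (F5), $\|\nabla p\|^4\le\|p\|^2(\|\nabla^2p\|^2+K\|\nabla p\|^2)$. The first claim follows by induction on the degree.

Let $\tilde g(y)=\E[g(X)\mid Y=y]$ and $Tg(x)=\E\,\tilde g(x+\sqrt s\,\xi)$. The operator $T$ is the conditional expectation followed by its adjoint, so $0\le T\le1$. The law of $X$ given $Y$ has Poincar\'e constant at most $s$ by (F5). Hence
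\begin{equation}\label{eq:T}
 \|(1-T)g\|^2\le\langle g,(1-T)g\rangle=\E\,\mathrm{Var}(g\mid Y)\le s\|\nabla g\|^2 .
\end{equation}
Substituting $x=y+v$ in the integrals which define $\tilde g$ shows that
\[
 \nabla\tilde g(Y)=\E[\nabla g\mid Y]-\mathrm{Cov}(g,\nabla U\mid Y).
\]
The same Poincar\'e inequality, applied to $g$ and to each directional derivative of $U$, bounds the norm of the covariance by $Ks\,\E[|\nabla g|^2\mid Y]^{1/2}$. Applying \eqref{eq:T} to the components of $\nabla g$, and then to $(1-T)g$, we get
\[
 \|\nabla(1-T)g\|\le\sqrt s\,\|\nabla^2g\|+Ks\|\nabla g\|,\qquad
 \|(1-T)^2g\|\le s\|\nabla^2g\|+Ks^{3/2}\|\nabla g\| .
\]
Now $g=T(2-T)g+(1-T)^2g$. For a unit vector $h$ orthogonal to the range of $\Pi_k$, Lemma~\ref{lem:decay} gives
\[
 |\langle h,g\rangle|\le2(1+s/K)^{-k/2}\|g\|+s\|\nabla^2g\|+Ks^{3/2}\|\nabla g\|.
\]
The choice $s=K(k^{2/k}-1)\le AK(\log k)/k$ proves the bound on $\|g-\Pi_kg\|$.

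The first claim and the error of best approximation are stable under a bounded change of density, so both hold for $\mu_t$. For either measure they imply $\|\nabla(\Pi_{2j}-\Pi_j)g\|\le A_Kj^{-1/2}(\log j)\|g\|_{H^2}$. Summing over $j=k,2k,4k,\dots$ gives the gradient bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Constants $A'$ depend only on $L$, $K$ and $\lambda$.

\emph{Regularity.} We have $e^{-2/\lambda}\le\Psi\le1$. Driving two initial states with the same noise in \eqref{eq:Psi} gives $|u^*|=\lambda|\nabla\log\Psi|\le2e^L$. Differentiating the Feynman--Kac equation gives
\[
 \big(\partial_t+\tfrac\lambda2\Delta+f\cdot\nabla\big)\nabla\Psi=\nabla(C\Psi)/\lambda-(\nabla f)^T\nabla\Psi ,
\]
whose right hand side has norm at most $A'$. By local parabolic $L^p$ regularity, It\^o's formula applies to $\nabla\Psi(X_t,t)$ for $0<t<1$. This process and its drift are both bounded by $A'$, so its martingale part has second moment at most $A'$. That is,
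\begin{equation}\label{eq:H2}
 \int_0^1\|\Psi(\cdot,t)\|^2_{H^2(\mu_t)}\dd t\le A'.
\end{equation}

\emph{Regression.} Fix $t$. Let $\phi$ be the vector of the $r\le(d+1)^k$ orthonormal polynomials of degree at most $k$ for $\mu_t$. By (F6) each has $L^4(\mu_t)$ norm at most $A'^k$. The empirical Gram matrix $\hat\Sigma$ therefore satisfies $\E|\hat\Sigma-I|^2\le A'^kr^2/m$. The centred vector
\[
 \zeta=\frac1m\sum_j\big(R_t^j-\Pi_k\Psi(X_t^j,t)\big)\phi(X_t^j)
\]
satisfies $\E|\zeta|^2\le A'^kr/m$. On the event $\hat\Sigma\succeq I/2$ we have $\|\hat\Psi-\Pi_k\Psi\|_{L^2(\mu_t)}\le2|\zeta|$. For the stated $m$ this event fails with probability at most $1/k$, and $\E|\zeta|^2\le k^{-2}$. Pointwise,
\[
 |\hat\pi-u^*|\le A'\min\big\{1,\,|\hat\Psi-\Psi|+|\nabla\hat\Psi-\nabla\Psi|\big\}.
\]
Lemma~\ref{lem:poly} and \eqref{eq:H2} now give
\begin{equation}\label{eq:passive}
 \E\int_0^1\|\hat\pi-u^*\|^2_{L^2(\mu_t)}\dd t\le A'(\log k)^2/k .
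\end{equation}

\emph{Change of measure.} Fix the sample and put $V=\int_0^1|\hat\pi-u^*|^2(X_t,t)\dd t\le16e^{2L}$. Let $\hat P$ and $P^*$ be the path laws of the state under the two policies. Then $\KL(P^*\|\hat P)=\E_{P^*}V/(2\lambda)$. So \eqref{eq:reg}, averaged over $X_0$, and (F2) give $\Reg(\hat\pi)=\frac12\E_{\hat P}V\le A'\E_{P^*}V$. The density of $P^*$ with respect to the uncontrolled law is $R_0/\Psi(X_0,0)\le e^{2/\lambda}$, and \eqref{eq:passive} completes the proof.
\end{proof}

\subsection{Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $c_1=10^{-3}$, $c_2=c_1/100$, $k=\lfloor c_2^2/(1000\eps)\rfloor$ and $N=\binom dk$. If $c$ is small, then $k\ge1/\lambda$ and $k$ exceeds any prescribed constant. Also $d\ge k^2$, so $N\ge d^{k/2}$. In both parts it suffices to prove a lower bound of order $N/\log N$.

\emph{Step 1: a packing.} For $S\subset\{1,\dots,d\}$ of size $k$ let $x_S=\prod_{i\in S}x_i$. For $\omega\in\{\pm1\}^N$ let $p_\omega=N^{-1/2}\sum_S\omega_Sx_S$. In this step norms refer to a standard Gaussian $x$, so $\|p_\omega\|_2=1$. For uniform $\omega$ and independent uniform sets $S,S'$,
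\[
 \E_\omega\|p_\omega\|_4^4\le3\,\E\,3^{|S\cap S'|}\le3\sum_j\binom kj(2k/d)^j\le3e^2 .
\]
So at least half of all $\omega$ have $\|p_\omega\|_4^4\le49$. Call these good. By H\"older's inequality they satisfy $\|p_\omega\|_1\ge1/7$.

Let $a(\omega)\in\R^N$ have entries $\E[x_S\,\mathrm{sign}\,p_\omega(x)]$. Then $|a(\omega)|\le1$, and $a(\omega)\cdot\omega\ge\sqrt N/7$ for good $\omega$. If $\omega'$ is good and $|a(\omega')-a(\omega)|\le1/14$, then $a(\omega)\cdot\omega'\ge\sqrt N/14$. By Hoeffding's inequality this holds for at most a fraction $e^{-N/392}$ of all $\omega'$. Greedy selection gives a set $\Omega$ with $\frac12e^{N/392}\le|\Omega|\le2^N$ on which the vectors $a(\omega)$ are $1/14$-separated.

\emph{Step 2: the tasks.} With $\xi$ standard Gaussian and $\sigma=c_1/\sqrt{\lambda k}\le c_1$, define
\[
 g_\omega(x)=\E\,\mathrm{sign}\,p_\omega\big(\sqrt{1-1/k}\;x+\xi/\sqrt k\big),\qquad
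 C_\omega(x)=-\lambda\log\big(1+\sigma g_\omega(x/\sqrt\lambda)\big).
\]
Then $|g_\omega|\le1$ and $|\nabla g_\omega|\le\sqrt k$. So $C_\omega$ is $2c_1$-Lipschitz and bounded by one. Task $\omega$ has terminal cost $C_\omega$ and no running cost. Here $X=\sqrt\lambda Z$, and the optimal law satisfies $\dd Q/\dd\gamma\ge1/2$. With $g_{\omega,t}(x)=\E g_\omega(x+\sqrt{1-t}\,\xi)$, the optimal control is
\[
 u^*_{\omega,t}=\frac{\sqrt\lambda\,\sigma\nabla g_{\omega,t}(Z_t)}{1+\sigma g_{\omega,t}(Z_t)} .
\]
It is bounded by $2c_1$, and differs from its numerator by at most $2c_1^2$.

Let $t\in\mathcal T=[1-1/k,1]$. Gradients of distinct Hermite polynomials are orthogonal. Keeping only the terms $x_S$, we get for $\omega\ne\omega'$ in $\Omega$
\[
 \E_\gamma\big|\nabla(g_{\omega,t}-g_{\omega',t})(Z_t)\big|^2\ge k\,t^{k-1}(1-1/k)^k\,|a(\omega)-a(\omega')|^2\ge k/56^2 .
\]
Consequently
\begin{equation}\label{eq:sep}
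 \|u^*_{\omega,t}-u^*_{\omega',t}\|_{L^2(\gamma)}\ge c_1/56-4c_1^2\ge c_2\qquad(t\in\mathcal T).
\end{equation}

\emph{Step 3: small regret reveals the task.} Let $u$ have regret at most $2\eps$ on task $\omega$, and put $\bar u=u\,1\{|u|\le4c_1\}$. Then $|\bar u-u_\omega^*|\le\min\{|u-u_\omega^*|,6c_1\}$. So $V=\lambda^{-1}\int_{\mathcal T}|\bar u-u^*_\omega|^2\dd t\le1$. By (F2) and \eqref{eq:reg}, $\E_QV\le6\Reg(u)/\lambda$. Therefore
\begin{equation}\label{eq:close}
 k\int_{\mathcal T}\|\bar u_t-u^*_{\omega,t}\|^2_{L^2(\gamma)}\dd t\le24k\eps\le c_2^2/32 .
\end{equation}
By \eqref{eq:sep}, a given policy satisfies \eqref{eq:close} for at most one $\omega$.

\emph{Step 4: proof of (a).} Suppose a library of size $r$ provides a policy $u_\omega$ for each task. Averaging \eqref{eq:close} over $\omega$, we find a time $t\in\mathcal T$ at which $\|\bar u_{\omega,t}-u^*_{\omega,t}\|_{L^2(\gamma)}\le c_2/4$ for at least half of $\Omega$. These functions $\bar u_{\omega,t}$ are bounded by $4c_1$ and $c_2/2$-separated in $L^2(\gamma)$. Any two therefore differ by more than $c_2/4$ with probability at least an absolute constant. By a union bound there are at most $AN$ paths such that every pair differs by more than $c_2/4$ on one of them.

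On each of these paths the numerator $v$ and denominator $\phi$ of \eqref{eq:library} are linear in $\beta(t)\in\R^r$. Consider the signs of
\[
 \phi,\qquad16c_1^2\phi^2-|v|^2,\qquad v^{(i)}-b\,\phi ,
\]
where $v^{(i)}$ runs over the coordinates of $v$, and $b$ over a grid of mesh $c_2/(4\sqrt d)$ covering $[-4c_1,4c_1]$. These signs determine the truncated control to within $c_2/4$. So $ANd^{3/2}$ polynomials of degree at most two in $r$ variables realise at least $|\Omega|/2$ sign patterns. By (F6), $|\Omega|/2\le(ANd^{3/2})^r$. Since $d\le N$, this gives $r\ge cN/\log N$.

\emph{Step 5: proof of (b).} We perturb the tasks so that one cost value carries little information. Let $h=\eps/(4m^2)$. Let $\varphi:\R\to\R$ interpolate linearly between independent values, uniform on $[0,h/2]$, at the points of $h\mathbb Z$. Draw $\omega$ uniformly from $\Omega$ and use the terminal cost $C_\omega(x)+\varphi(x^{(1)})$, which is $1$-Lipschitz. A policy with regret at most $\eps$ for this cost has regret at most $2\eps$ on task $\omega$, and so identifies $\omega$.

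The uncontrolled paths are independent of $(\omega,\varphi)$. With probability at least $1-m^2h/\sqrt\lambda\ge3/4$, the first coordinates of their end points are pairwise more than $2h$ apart. Conditionally on this event, the algorithm identifies $\omega$ with probability at least $1/4$. Given such paths and $\omega$, the $m$ observed costs are independent, lie in $[-2,2]$ and have densities at most $4/h$. Their mutual information with $\omega$ is thus at most $m\log(16/h)$. Fano's inequality gives
\[
 \tfrac14\log|\Omega|\le m\log(64m^2/\eps)+\log2 .
\]
Since $1/\eps\le N$, it follows that $m\ge cN/\log N$.
\end{proof}

\subsection{Auxiliary Results}\label{app:aux}
\begin{description}
\item[(F1)] \emph{Entropy and energy} (F\"ollmer; see \cite{Lehec}). For every adapted control, $\KL(\mathrm{Law}(Z)\|\gamma)\le\frac1{2\lambda}\E\int|u|^2$. Equality holds if $u$ is adapted to $Z$, and every law of finite entropy is generated by such a control. With Girsanov's theorem and the identity $\KL(P\|Q)=\KL(P\|\gamma)+\E_PG+\log\E_\gamma e^{-G}$, this gives \eqref{eq:reg}.

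\item[(F2)] \emph{Change of measure.} If $0\le V\le1$, then $\E_PV\le2\E_{P'}V+2\KL(P'\|P)$. This follows from $-\log\E_Pe^{-V}\le\E_{P'}V+\KL(P'\|P)$ and $e^{-V}\le1-V/2$.

\item[(F3)] \emph{Gaussian concentration and hypercontractivity} \cite{BGL}. A $\sqrt\kappa$-Lipschitz function $G$ of independent standard Gaussians satisfies $\E e^{\theta(G-\E G)}\le e^{\theta^2\kappa/2}$. A polynomial $q$ of degree at most $k$ in them satisfies $\|q\|_p\le(p-1)^{k/2}\|q\|_2$ for $p\ge2$.

\item[(F4)] \emph{Markovian projection} \cite{BS}. Let $\dd X=b_t\dd t+\sigma\,\dd W$ with $\sigma$ constant, $b$ adapted and $\E\int_0^1|b_t|\dd t<\infty$. The equation with drift $\E[b_t\mid X_t=x]$ and the same $\sigma$ has a weak solution with the same one-time marginals as $X$. No non-degeneracy is required.

\item[(F5)] \emph{Bochner and Poincar\'e inequalities} \cite{BGL}. For a law proportional to $e^{-U}$ and a function $g$ whose derivatives are suitably integrable,
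\[
 (\E|\nabla g|^2)^2\le\E g^2\;\E(\Delta g-\nabla U\cdot\nabla g)^2=\E g^2\;\E\big[|\nabla^2g|^2+\nabla g^T\nabla^2U\,\nabla g\big].
\]
If $\nabla^2U\succeq aI$ with $a>0$, then $\mathrm{Var}\,g\le a^{-1}\E|\nabla g|^2$.

\item[(F6)] \emph{Polynomials.} Under any log-concave law, a polynomial $p$ of degree at most $k$ satisfies $\|p\|_4\le A^k\|p\|_2$ \cite{CW}. Any $j$ polynomials of degree at most two in $r$ real variables realise at most $(Aj)^r$ sign patterns in $\{-,0,+\}^j$ (Warren; see \cite{PR}).
\end{description}
\end{document}
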